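\documentclass{article}
\usepackage[hidelinks]{hyperref}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{mathpazo}
\usepackage{fullpage}
\usepackage[parfill]{parskip}
\usepackage[ruled,linesnumbered]{algorithm2e}
\SetKwInput{Input}{Input}
\SetKwInput{Output}{Output}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ma}{\mathbf{A}}
\newcommand{\mc}{\mathbf{C}}
\newcommand{\mm}{\mathbf{M}}
\newcommand{\mpp}{\mathbf{P}}
\newcommand{\mq}{\mathbf{Q}}
\newcommand{\mw}{\mathbf{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Diag}{\mathrm{Diag}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\NC}{\mathsf{NC}}

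\title{On the parallel complexity of approximate Lewis weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this note we show that, under standard assumptions, approximating $\ell_p$-Lewis weights is inherently sequential when $p$ is large. We encode any Boolean circuit of depth $T$ in a matrix whose $\ell_p$-Lewis weights, for $p=\tO(T^2)$, reveal the value of the circuit. It is enough to know the weights up to a polynomial factor, or in a one-sided sense. Consequently, unless the $\NC$ hierarchy collapses, there is no $\delta>0$ for which a polynomial-work algorithm estimates $\ell_p$-Lewis weights in depth $p^{1/2-\delta}\polylog(n)$, or computes a $(1+\eps)$-approximate John ellipsoid in depth $\eps^{-1/2+\delta}\polylog(n)$. These bounds cover all parallel algorithms, whether or not they use leverage scores. When $p$ may be as large as the dimension, the problem is $\mathsf P$-hard under polylogarithmic-space reductions, so it is not in $\NC$ unless $\mathsf{PSPACE}=\mathsf{EXP}$. The same construction rules out depth $\eps^{-1+\delta}\polylog(n)$ for packing linear programs and for box-simplex games. For the latter this matches Sherman's algorithm (STOC '17).
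\end{abstract}

\section{Introduction}

Let $\ma\in\R^{n\times d}$ have rank $d$ and nonzero rows $a_1^\top,\dots,a_n^\top$. The \emph{leverage score} of its $i$-th row is
\[
\sigma_i(\ma):=a_i^\top(\ma^\top\ma)^{-1}a_i .
\]
These numbers lie in $(0,1]$ and sum to $d$. Their counterparts for the $\ell_p$-norm are the \emph{Lewis weights} $w_p(\ma)$ \cite{Lew78,CP15}, which form the only positive solution of
\begin{equation}\label{eq:lewis}
w=\sigma(\mw^{\frac12-\frac1p}\ma),\qquad \mw=\Diag(w).
\end{equation}
They are used for row sampling \cite{CP15} and in interior point methods \cite{LS19}. In the limit $p\to\infty$ they describe the John ellipsoid of the polytope $\{x:\|\ma x\|_\infty\le1\}$, or equivalently a D-optimal design.

Apers, Gribling and Sidford \cite{AGS24} compare three ways of solving \eqref{eq:lewis} approximately. An \emph{estimate} is entrywise close to $w_p(\ma)$. A \emph{two-sided} $\eps$-approximation satisfies \eqref{eq:lewis} up to factors $1\pm\eps$. The weakest notion, a \emph{one-sided} $\eps$-approximation, asks only for
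\begin{equation}\label{eq:one}
\sigma(\mw^{\frac12-\frac1p}\ma)\le(1+\eps)w\qquad\text{and}\qquad\|w\|_1\le(1+\eps)d.
\end{equation}
For $p=\infty$, this is the usual notion of a $(1+\eps)$-approximate John ellipsoid.

Most algorithms for these problems proceed in rounds, each of which computes the leverage scores of a reweighting of $\ma$. A round amounts to a matrix inversion and has polylogarithmic depth, so the number of rounds governs the parallel running time. For constant $p<4$, Cohen and Peng \cite{CP15} obtain estimates in $\tO(1)$ rounds. For large $p$, Fazel, Lee, Padmanabhan and Sidford \cite{FLPS22} use $O(p^3\log(np/\eps))$ rounds. The dependence on $p$ has recently been revisited by Gribling, Sidford and Zhang \cite{GSZ26} and by Padmanabhan \cite{Pad26}, and it remains polynomial. One-sided approximations can be found in $\tO(1/\eps)$ rounds for every $p\ge2$ \cite{Lee16}, including $p=\infty$ \cite{CCLY19}; see \cite{LYJ26} for recent work on the high-accuracy regime. In \cite{AGS24} they are converted into the two stronger notions, at a loss of $\poly(d,p)$ in accuracy.

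It is natural to ask whether these polynomial factors belong to the problem or to the methods. A parallel algorithm may read all of $\ma$ and invert polynomially many auxiliary matrices at once, and lower bounds in oracle models, such as \cite{Nem94}, say nothing about it. We are not aware of an earlier result that excludes depth $\polylog(np/\eps)$.

In this note we show that the factors belong to the problem. Consider the following tasks, whose input is a rational matrix $\ma$ and an integer $\kappa\ge2$ written in unary.
\begin{enumerate}[label=(\alph*),nosep]
\item For $p=\kappa$, estimate every entry of $w_p(\ma)$ within a factor $n$.
\item For $p=\kappa$, find a one-sided $(1/\kappa)$-approximation.
\item For $p=\infty$, find a one-sided $(1/\kappa)$-approximation.
\end{enumerate}
We write $N$ for the length of the input. Recall that $\NC^k$ consists of the languages with uniform circuits of polynomial size and depth $O(\log^k N)$, and that $\NC=\bigcup_k\NC^k$. It is a standard conjecture that this hierarchy is infinite.

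\begin{theorem}[Depth of approximate Lewis weights]\label{thm:depth}
Let $\delta,c>0$ be constants. If one of the tasks (a)--(c) can be solved with polynomial work in depth $O(\kappa^{1/2-\delta}\log^cN)$, then $\NC=\NC^k$ for some $k$. This holds even if the algorithm is given a one-sided $O(\sqrt{\log(n)/\kappa})$-approximation to start from.
\end{theorem}

The last sentence limits any post-processing in the spirit of \cite{AGS24}. Turning a one-sided approximation of accuracy about $p^{-1/2}$ into even a crude estimate takes depth $p^{1/2-o(1)}$. Our second theorem concerns values of $\kappa$ up to the dimension. Its second part shows that the factor $\poly(p)$ is unlikely to be replaceable by $d^{o(1)}$.

\begin{theorem}[Polynomially large $p$]\label{thm:space}
Consider any of the tasks (a)--(c), restricted to inputs with $\kappa\le d$.
\begin{enumerate}[label=(\roman*),nosep]
\item The task is $\mathsf P$-hard under polylogarithmic-space reductions. If it can be solved in polylogarithmic space, and in particular if it is in $\NC$, then $\mathsf{PSPACE}=\mathsf{EXP}$.
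\item If it can be solved in space $d^{o(1)}\log^cN$ for a constant $c$, then for every $\delta>0$, every language in $\mathsf P$ can be decided in space $O(\ell^{\delta})$ on inputs of length $\ell$.
\end{enumerate}
\end{theorem}

Concretely, we turn a circuit of depth $T$ into a system of linear inequalities with $L=\tO(T)$ layers. If the circuit outputs $0$, the system has a solution $\theta$ with entries $\pm1$. If it outputs $1$, the system has a Farkas certificate of margin $\Omega(1/L)$ that puts \emph{the same load on every variable}. We then store $\theta$ in the squared axis lengths $1\pm\eta\theta_j$ of an ellipsoid. A solution costs $O(\eta^2)$ in log-volume per dimension, whereas an evenly spread certificate forces a loss of $\Omega(\eta/L)$. For $\eta$ a small multiple of $1/L$ this leaves a gap of $\Omega(1/L^2)$, which each of the three tasks detects for some $\kappa=\tO(L^2)$.

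The first step uses known ideas. Lemma~\ref{lem:lines} is a form of the sum-check protocol \cite{LFKN92} for layered circuits, as in Fortnow and Lund \cite{FL93} and Goldwasser, Kalai and Rothblum \cite{GKR15}. Fortnow and Lund already obtain public-coin verifiers with logarithmic space for all of $\NC$, and Condon \cite{Con89} expresses such protocols as linear programs. Related uses of proof systems give hardness for zero-sum games \cite{FK97} and for approximate linear programming \cite{KRR16}. Solving linear programs exactly is $\mathsf P$-hard \cite{DLR79}, even for packing programs \cite{TX98}, and we borrow the use of complementary variables from the latter work. Our contribution is the evenly spread certificate and its embedding in an ellipsoid. Together they make the required $p$ depend on the depth of the circuit, and only polylogarithmically on its size. This is what allows a qualitative assumption about $\NC$ to yield an explicit exponent.

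The intermediate problems in the reduction are of interest as well, and for them we obtain the exponent $1$ (Theorem~\ref{thm:lp}). For box-simplex games this matches the $\tO(1/\eps)$ parallel iterations of Sherman's method \cite{She17,JST19}. For packing programs it shows that the factor $\poly(1/\eps)$ in the depth of Luby and Nisan's algorithm \cite{LN93} and its successors cannot be removed.

We point out three limitations. We prove no matching upper bound for tasks (a)--(c). Theorem~\ref{thm:depth} constrains the exponent of $p$ in a general depth bound, and says nothing about the range $p=O(\log n)$ on its own. Finally, the matrices in Theorem~\ref{thm:space}(i) have quasi-polynomial size, and we leave open whether the tasks are $\mathsf P$-hard under logarithmic-space reductions.

\section{Preliminaries}

Matrices are written in boldface, $\one$ is the all-ones vector, and inequalities between vectors hold entrywise. The matrices $\mc^+$ and $\mc^-$ are the entrywise positive and negative parts of $\mc$, so that $\mc=\mc^+-\mc^-$ and $|\mc|=\mc^++\mc^-$. Logarithms are natural unless a base is shown. For a power of two $B$, the \emph{Hadamard matrix} of order $B$ has entries $(-1)^{\langle i,j\rangle}$ for $i,j\in\{0,1\}^{\log_2B}$. Its rows are pairwise orthogonal, and so are its columns.

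A parallel algorithm with polynomial work is a logspace-uniform family of polynomial-size Boolean circuits of fan-in two, indexed by $N$ and $\kappa$. Outputs are rational and have $\poly(N)$ bits. We use the following standard facts \cite{Coo85}. Logspace-computable functions, iterated products and determinants of rational matrices are in $\NC^2$, and a uniform circuit of depth $\Delta$ can be evaluated in space $O(\Delta+\log N)$.

\begin{definition}[Approximations and volume]
Let $2\le p\le\infty$, with the convention $1/\infty=0$.
\begin{itemize}[nosep]
\item A vector $w\in\R^n_{>0}$ is a \emph{one-sided $\eps$-approximation} if it satisfies \eqref{eq:one}.
\item For finite $p$, it is a \emph{factor-$K$ estimate} if $K^{-1}w_p(\ma)\le w\le Kw_p(\ma)$.
\item A matrix $\mq\succ0$ is \emph{admissible} for $\ma$ if $a_i^\top\mq a_i\le1$ for all $i\in[n]$. We write $\nu(\ma)$ for the maximum of $\frac1d\log\det\mq$ over admissible $\mq$.
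\end{itemize}
\end{definition}

For $\eps\le1/2$, a two-sided $\eps$-approximation is a one-sided $2\eps$-approximation. Our lower bounds therefore apply to all three notions of \cite{AGS24}.

We need two elementary lemmas. The first is the usual weak duality argument, and shows that a one-sided approximation nearly determines $\nu(\ma)$.

\begin{lemma}\label{lem:volume}
Let $w$ be a one-sided $\eps$-approximation with $\eps\ge0$ and $2\le p\le\infty$, and let $\mm=\ma^\top\mw^{1-\frac2p}\ma$. Then $\mm^{-1}/(1+\eps)$ is admissible, and
\[
-\eps\le\nu(\ma)+\frac1d\log\det\mm\le\eps+\frac2p\log n .
\]
\end{lemma}
\begin{proof}
Write $\sigma_i=\sigma_i(\mw^{\frac12-\frac1p}\ma)$. Since $\sigma_i\le1$, we have
\[
w_i^{1-\frac2p}\,a_i^\top\mm^{-1}a_i=\sigma_i\le\sigma_i^{1-\frac2p}\le(1+\eps)\,w_i^{1-\frac2p}.
\]
This proves admissibility, and with it the lower bound. For any admissible $\mq$, the AM--GM inequality and H\"older's inequality give
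\[
\det(\mq\mm)^{1/d}\le\frac{\tr(\mq\mm)}d\le\frac1d\sum_{i\in[n]}w_i^{1-\frac2p}\le\frac1d\,n^{\frac2p}\|w\|_1^{1-\frac2p}\le(1+\eps)\,n^{\frac2p}.\qedhere
\]
\end{proof}

The second lemma realizes packing constraints as constraints on the axes of an ellipsoid.

\begin{lemma}\label{lem:axes}
Let $\mpp$ be a nonnegative matrix with $d$ columns and no zero row, such that $y\ge0$ and $\mpp y\le\one$ imply $y\le2\cdot\one$. Let $0<\zeta\le1/2$, and let $\tilde a_{ij}$ satisfy $(1-\zeta)\mpp_{ij}\le\tilde a_{ij}^2\le\mpp_{ij}$. Let $(\xi_{kj})$ be the Hadamard matrix of order $d'\in[d,2d)$. Define $\ma$ to have the rows $e_1/2,\dots,e_d/2$, followed by the rows $(\xi_{kj}\tilde a_{ij})_{j\in[d]}$ for every row $i$ of $\mpp$ and every $k\in[d']$.

If $\mq$ is admissible for $\ma$, then so is its diagonal part. Moreover,
\[
\nu_0\le\nu(\ma)\le\nu_0+2\zeta,\qquad\text{where}\quad\nu_0:=\max\Big\{\frac1d\sum_{j\in[d]}\log y_j:\ y>0,\ \mpp y\le\one\Big\}.
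\]
\end{lemma}
\begin{proof}
Consider the $d'$ rows $a$ that come from row $i$ of $\mpp$. The columns of the Hadamard matrix are orthogonal, so the average of $a^\top\mq a$ over these rows is $\sum_j\tilde a_{ij}^2\mq_{jj}$. This is also the value that each of them gives to the diagonal part of $\mq$. The rows $e_j/2$ involve only the diagonal. This proves the first claim.

If $y>0$ and $\mpp y\le\one$, then $\Diag(y)$ is admissible, so $\nu(\ma)\ge\nu_0$. Conversely, if $\mq$ is admissible, then $y_j=(1-\zeta)\mq_{jj}$ satisfies $\mpp y\le\one$. Since $\det\mq\le\prod_j\mq_{jj}$, we get $\nu(\ma)\le\nu_0-\log(1-\zeta)\le\nu_0+2\zeta$.
\end{proof}

\section{Main result}\label{sec:main}

Fix a Boolean circuit of fan-in two with at most $S\ge2$ gates and depth at most $T$. Its inputs are fixed, and we regard them as constant gates. Let $\val\in\{0,1\}$ be its output. Our main result is a matrix $\ma$ for which $\nu(\ma)$ reveals $\val$, with a gap of order $1/(T\log S)^2$ or better.

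The construction has a free integer parameter $h\ge2$. We set
\begin{equation}\label{eq:params}
m=\Big\lceil\frac{\log S}{\log h}\Big\rceil,\qquad L=(T+2)(3m+1),\qquad\gamma=\frac1{4(L+1)},
\end{equation}
and let $q$ be the smallest prime with $q\ge4hL$, so that $q\le8hL$. Let $\Omega=\F_q^{3m}$. For $\omega\in\Omega$, we write $\omega^{j\to r}$ for the point obtained by setting the $j$-th coordinate of $\omega$ to $r$. Let $\Phi$ be the set of maps $\F_q\to\F_q^2$ whose two components are polynomials of degree less than $2h$. Then $|\Phi|=q^{4h}$, and two distinct members of $\Phi$ agree on at most a fraction $2h/q\le1/(2L)$ of $\F_q$.

We first rewrite the circuit as a sequence of tables on $\Omega$, in which each entry is determined by one axis-parallel line of the previous table.

\begin{lemma}\label{lem:lines}
There are tables $f_0,\dots,f_L:\Omega\to\F_q^2$, directions $j_1,\dots,j_L\in[3m]$ and rules $\Gamma_1,\dots,\Gamma_L:\Omega\times\Phi\to\F_q^2$ with the following properties.
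\begin{enumerate}[label=(\roman*),nosep]
\item For all $\omega$, we have $f_0(\omega)=(0,0)$ and $f_L(\omega)=(\val,\val)$.
\item For all $t\in[L]$ and $\omega\in\Omega$, the map $\phi_{t,\omega}:r\mapsto f_{t-1}(\omega^{j_t\to r})$ lies in $\Phi$, and $f_t(\omega)=\Gamma_t(\omega,\phi_{t,\omega})$.
\item The directions and rules can be computed from the circuit in space $O((m+h)\log q)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $H=\{0,\dots,h-1\}\subseteq\F_q$. After adding constant gates, we may index the gates by $H^m$. Gate $g$ applies a function $G_g$ to the values of two gates $g'$ and $g''$, where unused arguments are chosen arbitrarily. We view $G_g$ as a multilinear polynomial in two variables over $\F_q$.

Start with the value $0$ at every gate, and update all gates simultaneously $T+1$ times. After this, every gate holds its correct value. Then perform one more update, in which every gate copies the output gate. Each of these $T+2$ updates has the form $u^{\rm new}(g)=G_g(u(g'),u(g''))$, with different $G_g,g',g''$ for the last one.

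For $g\in H^m$, let $E_g$ be the polynomial on $\F_q^m$, of degree less than $h$ in each variable, that equals $1$ at $g$ and $0$ elsewhere on $H^m$. Put $V=\sum_gu(g)E_g$ and $V^{\rm new}=\sum_gu^{\rm new}(g)E_g$. Write $\omega=(z,x,y)$ with $z,x,y\in\F_q^m$. We pass from the table $(V(z),V(z))$ to the table $(V^{\rm new}(z),V^{\rm new}(z))$ in $3m+1$ steps. Below, $\phi=(\phi_1,\phi_2)$ is the second argument of the rule.

\emph{Splitting ($m$ steps).} For $j=1,\dots,m$, the next table is
\[
\big(V(x_1,\dots,x_j,z_{j+1},\dots,z_m),\ V(y_1,\dots,y_j,z_{j+1},\dots,z_m)\big).
\]
The direction is that of $z_j$, and the rule returns $(\phi_1(x_j),\phi_2(y_j))$. We arrive at $(V(x),V(y))$.

\emph{Applying the gates (one step).} Both components of the next table equal
\[
R(z,x,y)=\sum_{g\in H^m}E_g(z)\,E_{g'}(x)\,E_{g''}(y)\,G_g(V(x),V(y)).
\]
The direction is that of $z_1$, and the rule evaluates this expression with $\phi(z_1)$ in place of $(V(x),V(y))$.

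\emph{Summing ($2m$ steps).} For each coordinate of $(x,y)$ in turn, we sum the current table over the values in $H$ of that coordinate. The direction is that coordinate, and the rule returns $\sum_{r\in H}\phi(r)$. Both components of the final table equal
\[
\sum_{x,y\in H^m}R(z,x,y)=\sum_{g\in H^m}E_g(z)\,G_g(u(g'),u(g''))=V^{\rm new}(z).
\]

Every table has degree at most $2h-2$ in each variable, which gives (ii). Since $\sum_gE_g=1$, a constant $u$ gives a constant $V$, and (i) follows. For (iii), each $E_g$ is a product of $m$ univariate Lagrange polynomials. A rule can therefore be evaluated with $O(1)$ counters and gate indices and $O(m+h)$ field elements.
\end{proof}

Next, we turn the rules into linear inequalities. The inequalities are written down without knowing the tables, which enter only in the analysis.

\begin{lemma}\label{lem:system}
In space $O((m+h)\log q)$ one can construct a system $\mc\theta\le b$ of $q^{\Theta(m+h)}$ inequalities in $D$ variables, where $q^{3m+2}\le D\le q^{O(m)}$. Every row of $\mc$ has $\ell_1$-norm $1$, we have $\|b\|_\infty\le1$, and the following holds.
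\begin{enumerate}[label=(\roman*),nosep]
\item If $\val=0$, then the system has a solution $\theta\in\{-1,1\}^D$.
\item If $\val=1$, then there is a vector $\lambda\ge0$ with
\begin{equation}\label{eq:cert}
\mc^\top\lambda=0,\qquad b^\top\lambda=-\gamma,\qquad\|\lambda\|_1=1,\qquad|\mc|^\top\lambda=\frac1D\one.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Let $B\in[q^2,2q^2)$ be a power of two. Assign to the symbols $\alpha\in\F_q^2$ distinct rows $\chi(\alpha)$ of the Hadamard matrix of order $B$. We use a block of variables $\theta_{t,\omega}\in\R^B$ for each $0\le t\le L$ and $\omega\in\Omega$, so that $D=(L+1)|\Omega|B$. Define the linear forms
\[
\mu_{t,\omega}(\alpha):=\frac1B\langle\chi(\alpha),\theta_{t,\omega}\rangle .
\]
For all $\omega\in\Omega$, $t\in[L]$ and $\phi\in\Phi$, the system contains the inequalities
\begin{align}
-\mu_{0,\omega}\big((0,0)\big)&\le-1,\label{eq:init}\\
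\frac1{2q}\sum_{r\in\F_q}\mu_{t-1,\,\omega^{j_t\to r}}\big(\phi(r)\big)-\frac12\,\mu_{t,\omega}\big(\Gamma_t(\omega,\phi)\big)&\le\frac1{4L},\label{eq:step}\\
\mu_{L,\omega}\big((1,1)\big)&\le0.\label{eq:final}
\end{align}
The coefficients of each form $\mu_{t,\omega}(\alpha)$ have $\ell_1$-norm $1$, and the $q+1$ blocks in \eqref{eq:step} are distinct. Hence every row has $\ell_1$-norm $1$. There are $|\Omega|(2+L|\Phi|)$ rows, and the space bound follows from Lemma~\ref{lem:lines}(iii).

Suppose that $\val=0$, and take $\theta_{t,\omega}=\chi(f_t(\omega))$. Then $\mu_{t,\omega}(\alpha)$ is $1$ if $\alpha=f_t(\omega)$ and $0$ otherwise. So \eqref{eq:init} and \eqref{eq:final} hold by Lemma~\ref{lem:lines}(i). For $\phi=\phi_{t,\omega}$, the left side of \eqref{eq:step} is $\frac12-\frac12=0$. For any other $\phi$, it is at most half the fraction of points on which $\phi$ and $\phi_{t,\omega}$ agree, and hence at most $1/(4L)$.

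Suppose that $\val=1$, and let $\lambda_0=1/(2(L+1)|\Omega|)$. Give weight $\lambda_0$ to each of the rows \eqref{eq:init} and \eqref{eq:final}, weight $2\lambda_0$ to each row \eqref{eq:step} with $\phi=\phi_{t,\omega}$, and weight $0$ to the rest. Then
\[
\|\lambda\|_1=\lambda_0|\Omega|(2+2L)=1\qquad\text{and}\qquad b^\top\lambda=\lambda_0|\Omega|\Big(-1+\frac{2L}{4L}\Big)=-\gamma .
\]
Consider the linear forms $\Psi_t=\sum_\omega\mu_{t,\omega}(f_t(\omega))$. Every point of $\Omega$ equals $\omega^{j_t\to r}$ for exactly $q$ pairs $(\omega,r)$. Together with Lemma~\ref{lem:lines}(i) and (ii), this gives, for every $\theta$,
\[
\lambda^\top\mc\theta=\lambda_0\Big(-\Psi_0+\sum_{t\in[L]}(\Psi_{t-1}-\Psi_t)+\Psi_L\Big)=0 .
\]

It remains to compute the entry of $|\mc|^\top\lambda$ for a variable in block $(t,\omega)$. If $t=0$, it receives $\lambda_0/B$ from \eqref{eq:init}. Otherwise it receives the same amount from one row \eqref{eq:step} with index $t$. If $t=L$, it receives a further $\lambda_0/B$ from \eqref{eq:final}. Otherwise it receives $\lambda_0/(qB)$ from each of $q$ rows \eqref{eq:step} with index $t+1$. In all cases the total is $2\lambda_0/B=1/D$.
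\end{proof}

The last identity in \eqref{eq:cert} is the reason for the Hadamard encoding. With one variable per symbol, the certificate would touch only a fraction $1/q^2$ of the variables, and we would get a smaller exponent in Theorem~\ref{thm:depth}.

We now make all coefficients nonnegative. Let $d=2D$ and $0<\eta\le1/2$. On vectors $y=(y^+,y^-)\in\R^D\times\R^D$, consider the constraints
\begin{equation}\label{eq:packing}
\tfrac12(y^++y^-)\le\one,\qquad\qquad\mc^+y^++\mc^-y^-\le\one+\eta b .
\end{equation}
We call the first $D$ of them the \emph{pair constraints}. Dividing each constraint by its right-hand side puts \eqref{eq:packing} in the form $\mpp_\eta\,y\le\one$, where $\mpp_\eta$ satisfies the assumptions of Lemma~\ref{lem:axes}.

\begin{lemma}\label{lem:packing}
If $\val=0$, then \eqref{eq:packing} has a solution with $\{y_j^+,y_j^-\}=\{1-\eta,1+\eta\}$ for all $j\in[D]$. If $\val=1$, then every solution $y\ge0$ has $\|y\|_1\le(1-\eta\gamma)d$.
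\end{lemma}
\begin{proof}
If $\val=0$, take $y^\pm=\one\pm\eta\theta$ with $\theta$ from Lemma~\ref{lem:system}(i). The pair constraints hold with equality, and $\mc^+y^++\mc^-y^-=\one+\eta\mc\theta\le\one+\eta b$.

If $\val=1$, take $\lambda$ as in \eqref{eq:cert}. The vectors $(\mc^+)^\top\lambda$ and $(\mc^-)^\top\lambda$ have difference $0$ and sum $\one/D$, so both equal $\one/d$. Therefore
\[
\frac{\|y\|_1}d=\lambda^\top(\mc^+y^++\mc^-y^-)\le\lambda^\top(\one+\eta b)=1-\eta\gamma.\qedhere
\]
\end{proof}

Combining these lemmas gives the matrix that we want.

\begin{theorem}[From circuits to ellipsoids]\label{thm:gap}
Let $\ma\in\R^{n\times d}$ be the matrix of Lemma~\ref{lem:axes} for $\mpp=\mpp_{\gamma/2}$ and $\zeta=\gamma^2/40$. Then
\[
\nu(\ma)\ge-0.25\,\gamma^2\ \text{ if }\val=0,\qquad\qquad\nu(\ma)\le-0.45\,\gamma^2\ \text{ if }\val=1 .
\]
We have $q^{3m+2}\le d\le q^{O(m)}$ and $n=q^{\Theta(m+h)}$. The matrix can be constructed in space $O(\log n)$, with rational entries of $O(\log q)$ bits.
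\end{theorem}
\begin{proof}
Let $\eta=\gamma/2$. If $\val=0$, then Lemmas~\ref{lem:axes} and~\ref{lem:packing} give
\[
\nu(\ma)\ge\tfrac12\log(1-\eta^2)\ge-\eta^2=-\gamma^2/4 .
\]
If $\val=1$, then the inequality $\log y_j\le y_j-1$ and Lemma~\ref{lem:packing} give $\nu_0\le-\eta\gamma=-\gamma^2/2$. Hence $\nu(\ma)\le-\gamma^2/2+\gamma^2/20$.

The bounds on $d$ and $n$ follow from Lemma~\ref{lem:system}. The nonzero entries of $\mpp$ are rationals of $O(\log q)$ bits and are at least $1/(3qB)$. Thus, for a sufficiently large integer $U=\poly(q)$, the numbers $\tilde a_{ij}=\lfloor U\sqrt{\mpp_{ij}}\rfloor/U$ meet the requirement of Lemma~\ref{lem:axes}. They can be found by exhaustive search in space $O(\log q)$.
\end{proof}

\section{Obtaining lower bounds for Lewis weights}

To deduce the theorems of the introduction, we show that each of the tasks (a)--(c) detects the gap in Theorem~\ref{thm:gap}. Throughout this section $\ma$ is the matrix of that theorem, and
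\begin{equation}\label{eq:kappa}
\kappa:=80\,\gamma^{-2}\lceil\log_2n\rceil=O(L^2\log n),\qquad\text{so that}\qquad\frac{4\log n}\kappa\le\frac{\gamma^2}{20}.
\end{equation}
Note that $1/n\le\gamma\le1/36$. We begin by observing that a fairly accurate one-sided approximation is known in advance.

\begin{lemma}\label{lem:warm}
Let $w_i=2/d'$ for the rows of $\ma$ that come from pair constraints, and $w_i=\gamma/n$ for all other rows. Then $w$ is a one-sided $\gamma$-approximation for every $p\in[\kappa,\infty]$.
\end{lemma}
\begin{proof}
The pair constraints give $Dd'$ rows, so $\|w\|_1\le d+\gamma$. We have $w_i^{1-2/p}\ge w_i$ because $w_i\le1$. These $Dd'$ rows alone therefore show that $\mm=\ma^\top\mw^{1-\frac2p}\ma\succeq(1-\zeta)\mathbf I$. The row sums of $\mpp_{\gamma/2}$ are at most $1/(1-\gamma/2)$, and so $\|a_i\|_2^2\le1/(1-\gamma/2)$ for all $i$. Finally, $w_i\ge n^{-2}$, so $w_i^{-2/p}\le e^{\gamma^2/20}$ by \eqref{eq:kappa}. Altogether,
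\[
\frac{\sigma_i(\mw^{\frac12-\frac1p}\ma)}{w_i}=w_i^{-\frac2p}\,a_i^\top\mm^{-1}a_i\le\frac{e^{\gamma^2/20}}{(1-\gamma^2/40)(1-\gamma/2)}\le1+\gamma.\qedhere
\]
\end{proof}

The full reduction is given in Algorithm~\ref{alg:eval}.

\begin{algorithm}[ht]
\caption{Evaluating a circuit with one call for approximate Lewis weights}\label{alg:eval}
\Input{A circuit with bounds $S$ and $T$, an integer $h\ge2$, a solver for one of the tasks (a)--(c)}
\Output{The value of the circuit}
\BlankLine
Construct $\ma$ as in Theorem~\ref{thm:gap} and $\kappa$ as in \eqref{eq:kappa}\;
Let $w$ be the solver's output on $(\ma,\kappa)$, and let $p\in\{\kappa,\infty\}$ be as in the task\;
For task (a), let $\hat\nu=\log4+\frac2{pd}\sum_{j=1}^d\log w_j$\;
For tasks (b) and (c), let $\hat\nu=-\frac1d\log\det(\ma^\top\mw^{1-\frac2p}\ma)$\;
\Return{$0$ if $\hat\nu\ge-0.3\,\gamma^2$, and $1$ if $\hat\nu\le-0.4\,\gamma^2$}
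\end{algorithm}

\begin{theorem}[Circuit values from approximate Lewis weights]\label{thm:alg}
Algorithm~\ref{alg:eval} returns $\val$. Line 1 takes space $O(\log n)$, and lines 3--5 can be implemented by uniform circuits of size $\poly(n)$ and depth $O(\log^2n)$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:gap} and \eqref{eq:kappa}, the output is correct if $|\hat\nu-\nu(\ma)|\le4\log(n)/\kappa$. For tasks (b) and (c), Lemma~\ref{lem:volume} bounds this error by $(1+2\log n)/\kappa$, which suffices.

For task (a), let $w^*=w_p(\ma)$ and $\mq=(\ma^\top\Diag(w^*)^{1-\frac2p}\ma)^{-1}$. The vector $w^*$ is a one-sided $0$-approximation, so $\mq$ is admissible by Lemma~\ref{lem:volume}. Its diagonal part is admissible by Lemma~\ref{lem:axes}. Hence
\[
\nu(\ma)-\frac2p\log n\le\frac1d\log\det\mq\le\frac1d\sum_{j\in[d]}\log\mq_{jj}\le\nu(\ma).
\]
For $j\le d$, the $j$-th row of $\ma$ is $e_j/2$, so \eqref{eq:lewis} gives $\mq_{jj}=4(w_j^*)^{2/p}$. Since $w_j$ is within a factor $n$ of $w_j^*$, the number $\hat\nu$ is within $\frac2p\log n$ of $\frac1d\sum_j\log\mq_{jj}$. As $p=\kappa$, the required bound follows.

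The space bound for line 1 comes from Theorem~\ref{thm:gap}. For the remaining lines, let $\tau=1-0.35\gamma^2$, so that $-0.36\gamma^2\le\log\tau\le-0.35\gamma^2$. It is enough to compare $\log\tau$ with any number within $0.01\gamma^2$ of $\hat\nu$. For task (a), we compare $\prod_{j\le d}w_j^2$ with $(\tau/4)^{pd}$. For task (c), we compare $\det(\ma^\top\mw\ma)$ with $\tau^{-d}$.

For task (b), we first replace each $w_i^{1-2/p}$ by a rational number within a factor $e^{0.01\gamma^2}$ of it. This changes $\hat\nu$ by at most $0.01\gamma^2$. To find such a number, we try in parallel all $\poly(n)$ floating-point numbers with $O(\log n)$ bits of mantissa and exponent, and compare their $p$-th powers with $w_i^{p-2}$. We then proceed as for task (c). All these computations are iterated products, determinants and comparisons on $\poly(n)$ bits, so they are in $\NC^2$.
\end{proof}

The two theorems now follow from different choices of $h$. In both proofs, the instance $(\ma,\kappa)$ has length $N=\poly(n)$.

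\begin{proof}[Proof of Theorem~\ref{thm:depth}]
We may assume $\delta\le1/2$. Fix $k\ge3$ and a language in $\NC^k$. On inputs of length $\ell$, it has uniform circuits with bounds $\ell\le S\le\poly(\ell)$ and $T=O(\log^k\ell)$. Take $h=\max\{2,\lceil\sqrt{\log S}\rceil\}$. Then
\[
m=O\Big(\frac{\log\ell}{\log\log\ell}\Big),\qquad L=O(\log^{k+1}\ell),\qquad q=O(\log^{k+2}\ell).
\]
It follows that $n=q^{O(m+h)}=\poly(\ell)$ and $\kappa=O(\log^{2k+3}\ell)$. With a fixed-width encoding of the entries, $N$ and $\kappa$ depend only on $\ell$. Lemma~\ref{lem:warm} supplies the starting point, since $\gamma=O(\sqrt{\log(n)/\kappa})$ by \eqref{eq:kappa}.

Run Algorithm~\ref{alg:eval} with the assumed solver. Line 1 takes logarithmic space and is therefore in $\NC^2$. By Theorem~\ref{thm:alg}, the language has uniform circuits of polynomial size and depth
\[
O\big(\log^2\ell+(\log\ell)^{(\frac12-\delta)(2k+3)+c}\big).
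\]
The second exponent is at most $(1-2\delta)k+\frac32+c$, which is at most $k-1$ once $k\ge(c+3)/(2\delta)$. Thus $\NC^k=\NC^{k-1}$ for all sufficiently large $k$, and the hierarchy collapses.
\end{proof}

For a randomized solver, the same argument collapses the non-uniform hierarchy. One takes a majority vote over $O(\ell)$ parallel runs of Algorithm~\ref{alg:eval} and fixes the random bits.

\begin{proof}[Proof of Theorem~\ref{thm:space}]
A language in $\mathsf P$ has logspace-uniform circuits with $T=S=\poly(\ell)$. We compose space-bounded computations in the usual way, recomputing each bit of $\ma$ and $w$ when it is needed. By Theorem~\ref{thm:alg}, Algorithm~\ref{alg:eval} then uses space $O(\log^2n)$ in addition to the space of the solver.

For (i), take $h=2$. Then $\log n=O(\log^2S)$, so the reduction uses space $O(\log^4\ell)$. Also $\kappa=O(S^2\log^4S)$ and $d\ge q^5\ge S^5$, so $\kappa\le d$ for large $S$. A solver with polylogarithmic space would thus put all of $\mathsf P$ in polylogarithmic space. Padding inputs to exponential length then gives $\mathsf{EXP}\subseteq\mathsf{PSPACE}$.

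For (ii), take $h=\lceil S^\beta\rceil$ for a constant $0<\beta<1$. Then $m=O(1)$, $d=\poly(S)$ and $\log n=O(S^\beta\log S)$. Again $\kappa=O(S^{2+\beta}\log S)\le d$ for large $S$. The total space is $S^{\beta\max\{c,2\}+o(1)}$, which is $O(\ell^\delta)$ when $\beta$ is small enough.
\end{proof}

Finally, stopping the reduction before the ellipsoid appears avoids squaring the gap, and so doubles the exponent.

\begin{theorem}[Box-simplex games and packing programs]\label{thm:lp}
Let $\delta,c>0$ be constants, and let $1/\eps$ be an integer given in unary. Unless $\NC=\NC^k$ for some $k$, neither of the following can be done with polynomial work in depth $O(\eps^{-1+\delta}\log^cN)$.
\begin{enumerate}[label=(\roman*),nosep]
\item Approximate $\min_{\|\theta\|_\infty\le1}\max_i(\mc\theta-b)_i$ to additive error $\eps$, where the rows of $\mc$ have $\ell_1$-norm at most $1$.
\item Approximate $\max\{\|y\|_1:y\ge0,\ \mpp y\le\one\}$ to relative error $\eps$, where $\mpp$ is nonnegative.
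\end{enumerate}
\end{theorem}
\begin{proof}
For the system of Lemma~\ref{lem:system}, the value in (i) is at most $0$ if $\val=0$. If $\val=1$, it is at least $\gamma$, because $\max_i(\mc\theta-b)_i\ge\lambda^\top(\mc\theta-b)=\gamma$ for every $\theta$. For $\mpp=\mpp_{1/2}$, Lemma~\ref{lem:packing} shows that the value in (ii) is at least $d$ if $\val=0$, and at most $(1-\gamma/2)d$ if $\val=1$. In both problems, accuracy $\eps=\gamma/5$ distinguishes the two cases.

We may assume $\delta\le1$. With the parameters in the proof of Theorem~\ref{thm:depth}, we have $1/\eps=O(\log^{k+1}\ell)$. Every language in $\NC^k$ would then have uniform circuits of polynomial size and depth $O(\log^2\ell+(\log\ell)^{(1-\delta)(k+1)+c})$. This again gives $\NC^k=\NC^{k-1}$ for all sufficiently large $k$.
\end{proof}

\begin{thebibliography}{LFKN92}
\small

\bibitem[AGS24]{AGS24}
S.~Apers, S.~Gribling, and A.~Sidford. On computing approximate Lewis weights. arXiv:2404.02881, 2024.

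\bibitem[CCLY19]{CCLY19}
M.~B. Cohen, B.~Cousins, Y.~T. Lee, and X.~Yang. A near-optimal algorithm for approximating the John ellipsoid. In \emph{COLT}, 2019.

\bibitem[Con89]{Con89}
A.~Condon. \emph{Computational Models of Games}. MIT Press, 1989.

\bibitem[Coo85]{Coo85}
S.~A. Cook. A taxonomy of problems with fast parallel algorithms. \emph{Information and Control}, 64, 1985.

\bibitem[CP15]{CP15}
M.~B. Cohen and R.~Peng. $\ell_p$ row sampling by Lewis weights. In \emph{STOC}, 2015.

\bibitem[DLR79]{DLR79}
D.~Dobkin, R.~J. Lipton, and S.~Reiss. Linear programming is log-space hard for P. \emph{Information Processing Letters}, 8, 1979.

\bibitem[FK97]{FK97}
U.~Feige and J.~Kilian. Making games short. In \emph{STOC}, 1997.

\bibitem[FL93]{FL93}
L.~Fortnow and C.~Lund. Interactive proof systems and alternating time-space complexity. \emph{Theoretical Computer Science}, 113, 1993.

\bibitem[FLPS22]{FLPS22}
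M.~Fazel, Y.~T. Lee, S.~Padmanabhan, and A.~Sidford. Computing Lewis weights to high precision. In \emph{SODA}, 2022.

\bibitem[GKR15]{GKR15}
S.~Goldwasser, Y.~T. Kalai, and G.~N. Rothblum. Delegating computation: interactive proofs for muggles. \emph{Journal of the ACM}, 62, 2015.

\bibitem[GSZ26]{GSZ26}
S.~Gribling, A.~Sidford, and C.~Zhang. Computing Lewis weights to high precision using local relative smoothness. arXiv:2606.29186, 2026.

\bibitem[JST19]{JST19}
A.~Jambulapati, A.~Sidford, and K.~Tian. A direct $\tO(1/\eps)$ iteration parallel algorithm for optimal transport. In \emph{NeurIPS}, 2019.

\bibitem[KRR16]{KRR16}
Y.~T. Kalai, R.~Raz, and O.~Regev. On the space complexity of linear programming with preprocessing. In \emph{ITCS}, 2016.

\bibitem[Lee16]{Lee16}
Y.~T. Lee. \emph{Faster Algorithms for Convex and Combinatorial Optimization}. PhD thesis, MIT, 2016.

\bibitem[Lew78]{Lew78}
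D.~R. Lewis. Finite dimensional subspaces of $L_p$. \emph{Studia Mathematica}, 63, 1978.

\bibitem[LFKN92]{LFKN92}
C.~Lund, L.~Fortnow, H.~Karloff, and N.~Nisan. Algebraic methods for interactive proof systems. \emph{Journal of the ACM}, 39, 1992.

\bibitem[LN93]{LN93}
M.~Luby and N.~Nisan. A parallel approximation algorithm for positive linear programming. In \emph{STOC}, 1993.

\bibitem[LS19]{LS19}
Y.~T. Lee and A.~Sidford. Solving linear programs with $\sqrt{\mathrm{rank}}$ linear system solves. arXiv:1910.08033, 2019.

\bibitem[LYJ+26]{LYJ26}
X.~Li, J.~Yu, J.~Jiang, J.~Gao, and A.~Han. Beyond averaging in John ellipsoid approximation: high-accuracy algorithms in the leverage-score model. arXiv:2606.20082, 2026.

\bibitem[Nem94]{Nem94}
A.~Nemirovski. On parallel complexity of nonsmooth convex optimization. \emph{Journal of Complexity}, 10, 1994.

\bibitem[Pad26]{Pad26}
S.~Padmanabhan. Computing Lewis weights to high precision by fixed-point iteration. arXiv:2609.04338, 2026.

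\bibitem[She17]{She17}
J.~Sherman. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. In \emph{STOC}, 2017.

\bibitem[TX98]{TX98}
L.~Trevisan and F.~Xhafa. The parallel complexity of positive linear programming. \emph{Parallel Processing Letters}, 8, 1998.

\end{thebibliography}

\end{document}
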